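# The Cost of Removing Nonlinear Bias in Competitive Peer-grading

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEQA mechanism of Chakraborty, Jindal, and Nath is designed to cancel a grader's additive bias and to reward her precision, even when she prefers her peers to score low. We determine how far this extends beyond additive bias. We require that scores be exactly unaffected by bias, and that utility increase with reliability for every noise distribution and every weight on the performance score.

Let each paper have $k$ graders, and let each grader check $m$ out of $\ell$ staff-graded probe papers. We measure mean squared error in the Gaussian model, with unknown reliabilities in a fixed interval and the regrading rate capped below one. All affine biases can be removed with two probes per grader, at the optimal error $\Theta(1/k)$. If even one non-affine bias with a continuous positive derivative must also be removed, the optimal error over deterministic mechanisms becomes
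$$\Theta\big(k^{-1}+(km)^{-2/3}+\ell^{-2}\big).$$
At this error, all increasing biases can be removed. Hence order $\sqrt k$ probes per grader are necessary and sufficient for error $O(1/k)$, whereas $\ln^2k$ suffice without the incentive requirement. At PEQA's own workload, $m=k$, we remove all increasing biases with no asymptotic loss of accuracy relative to its scoring rule.

## 1 Introduction

Peer-grading lets a small teaching staff assess open-ended work in a large class. Two difficulties stand in its way. Graders do not use the score scale as the instructor does, and graders who compete for rank have little reason to grade well.

Chakraborty, Jindal, and Nath (2018), henceforth CJN, address both with the mechanism PEQA. The staff grade a few papers, called *probes*, and each grader's average error on the probes is subtracted from her other reports. Students appeal scores that are too low and keep scores that are too high. With suitable weights on the reports, a grader's noise can then only help her rivals. CJN call the two resulting properties *ex-post bias insensitivity* (EPBI) and *ex-post reliability monotonicity* (EPRM).

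The bias that PEQA removes is a constant shift. A grader may also compress the scale, or be harsh only on strong papers. Consider a noiseless grader who reports half of every true score. Her de-biased report lies halfway between the paper's true score and the average score of her probes. Adding more graders with the same habit does not remove this error.

Which biases can be removed without losing the incentive for precision, and at what cost? We let each grader apply an increasing function to her noisy signals. Each non-probe paper has $k$ graders, each grader checks $m$ probes, and there are $\ell$ probes in all. We propose a family of mechanisms, **P**eer **E**valuation with **A**nchored **C**omparisons (PEAC), and show the following.

- PEAC can make every increasing bias irrelevant while remaining EPRM, however competitive the graders are (Theorem 1).
- At PEQA's workload $m=k$, one such instance is asymptotically at least as accurate as PEQA's scoring rule, even if that rule is given the true biases and reliabilities. This holds for reliabilities in a fixed interval and every noise law in our model. The improvement is strict unless the noise is Gaussian (Theorem 2).

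In Section 6 we ask how well any deterministic mechanism can do. We measure mean squared error after regrading in the Gaussian model, and we cap the probability of a regrading request at a constant below one.

- For affine biases the optimal error is $\Theta(1/k)$, already with $m=2$ and $\ell=4$ (Theorem 3a).
- Adding a single non-affine bias with a continuous positive derivative changes the optimum to $\Theta(k^{-1}+(km)^{-2/3}+\ell^{-2})$ (Theorem 3b). With a fixed number of probes, no number of peer-graders then drives the error to zero.
- Incentives are what make so many probes necessary. Error $O(1/k)$ needs order $\sqrt k$ probes per grader with EPRM, and at most $\lceil\ln^2 k\rceil$ without it (Theorem 4).

The lower bound in Theorem 3b relies on three requirements. Scores must be exactly invariant to the bias, as PEQA's are to shifts. EPRM must hold for all noise laws and all performance score weights, which are the quantifiers in Theorems 1 and 2 of CJN. Finally, the mechanism must be accurate over an interval of reliabilities.

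How does PEAC work? For each candidate score $x$, it checks how the graders placed the paper relative to probes whose true scores are *at least* $x$. The candidate is approved if the paper wins often enough, and the paper receives the highest approved candidate. If $x$ exceeds the paper's true score, every such win is a grading mistake. Noise can therefore only help an undeserved score get approved. Candidates below the true score do not matter, because the student appeals them.

### 1.1 Related Work

The closest work is CJN, who build on the additive-bias model of Piech et al. (2013). Their uniqueness theorem concerns weighted averages of de-biased reports. Our lower bound covers arbitrary deterministic score-assignment functions. Other related work falls into three strands.

The first strand studies miscalibration without strategic graders. Roos et al. (2011) fit affine biases. Tan et al. (2021) use the report model that we adopt, a monotone function of a noisy signal, and calibrate by least squares. Wang and Shah (2019) show that randomized estimators can profit from cardinal scores under arbitrary miscalibration. Their outputs depend on the miscalibration, which EPBI forbids. Ordinal peer-grading uses only rankings (Raman and Joachims, 2014; Caragiannis et al., 2015). Placing an item among common reference items is the idea behind anchoring vignettes in surveys (King et al., 2004).

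The second strand uses staff grades to pay for effort and honesty (de Alfaro et al., 2016; Gao et al., 2016; Zarkoob et al., 2019). There, a grader has no stake in her peers' scores. We know of no earlier mechanism or lower bound that combines EPRM with non-additive bias.

The third strand supplies our tools. Estimating a location by inverting a rank test is due to Hodges and Lehmann (1963), and our affine instance resembles the calibration method of Fieller (1954). The inequality $\beta\ge1$ in Theorem 2 is due to Chernoff and Savage (1958), and we recall a proof in the manner of Gastwirth and Wolff (1968). Lemma 1 uses an argument of Leshno et al. (1993). Theorem 4 uses norming sets (Jetter et al., 1999). The lower bound integrates by parts as in the van Trees inequality (Gill and Levit, 1995). Cube-root rates are familiar in statistics (Kim and Pollard, 1990). Here an incentive constraint produces one, through Lemma 2.

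## 2 Peer-grading Mechanisms

### 2.1 Definition

The set $N=\{1,\dots,n\}$ indexes both the students and their papers. Paper $j$ has true score $y_j\in\mathbb R$. The staff learn the scores $y_P$ of a set $P$ of probes. A *mechanism* $M=\langle G,\mathbf r,\mathbf t\rangle$ is deterministic and has three parts.

- The *assignment* gives paper $j$ to a set of graders $G(j)\not\ni j$. It may depend on $y_P$. Grader $i$ receives the papers $G^{-1}(i)$, of which $P_i$ are probes.
- The *score* $r_j$ equals $y_j$ on a probe. On a non-probe it is any measurable real function of $y_P$ and of all reports by the graders in $G(j)$, including their reports on other papers.
- The *performance score* $t_i$ is any integrable function of the reports and of the true scores that the staff learn.

The mechanism has *budget* $(k,m,\ell)$ if $|G(j)|\le k$ for every non-probe $j$, $|P_i|\le m$ for every $i$, and $|P|\le\ell$. Throughout,
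$$k\ge4,\qquad m\ge2,\qquad \ell\ge2m,\qquad n>\max\{k,\ell\}.$$
PEQA gives each grader equally many probes and non-probes, which corresponds to $m=k$.

### 2.2 Model of the True and Reported Scores

Grader $i$ chooses a *reliability* $\tau_i=1/\sigma_i^2>0$ and a strictly increasing *bias function* $b_i:\mathbb R\to\mathbb R$. On paper $j$ she reports
$$\tilde y_j^{(i)}=b_i(y_j+\sigma_i z_{ij}).$$
The variables $z_{ij}$ are independent of each other and of the true scores. They follow a common *noise law* $F$, by which we mean a distribution with mean $0$, variance $1$, and a bounded, positive, differentiable density $f$. As in CJN, a grader cannot recognize the probes, and she uses the same $(b_i,\tau_i)$ on all her papers.

CJN consider the shifts $b(s)=s+c$. We write $\mathcal A$ for the increasing affine functions and $\mathcal I$ for all strictly increasing functions. A bias is *curved* if it has a continuous positive derivative and is not affine. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

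### 2.3 Other Primitives

We retain the regrading assumption of CJN. Student $j$ knows $y_j$ and asks for regrading exactly when $r_j<y_j$. Her *final score* is therefore $g_j=\max\{r_j,y_j\}$.

Our point of comparison is PEQA's scoring rule, the inverse standard-deviation weighted de-biased mean (ISWDM). PEQA estimates the biases and reliabilities from the probes. With the true values in place of the estimates, the rule is
$$r_j^*=\frac{\sqrt\gamma\,\mu+\sum_{i\in G(j)}\sqrt{\tau_i}\,(y_j+\sigma_iz_{ij})}{\sqrt\gamma+\sum_{i\in G(j)}\sqrt{\tau_i}},\tag{1}$$
where $\mu$ and $1/\gamma$ are the prior mean and variance of a true score.

## 3 Incentives and Design Desiderata

**Individual preferences.** Given a performance score weight $\alpha>0$ and competitiveness weights $w_{ij}\ge0$, student $i$ has utility
$$u_i=g_i+\alpha t_i-\sum_{j\ne i}w_{ij}(g_j+\alpha t_j).$$

**Definition 1 ($\mathcal B$-EPBI).** Let $\mathcal B\subseteq\mathcal I$. A mechanism is *$\mathcal B$-EPBI* if applying a function from $\mathcal B$ to all reports of one grader never changes $\mathbf r$ or $\mathbf t$.

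CJN state EPBI in terms of expected utility. Definition 1 is the stronger, report-by-report form, which PEQA satisfies for shifts. When analyzing a $\mathcal B$-EPBI mechanism with biases in $\mathcal B$, we may take every $b_i$ to be the identity. We do so from now on.

**Definition 2 (EPRM).** A mechanism is *EPRM* if the expectation of $u_i$ over $i$'s own noise is strictly increasing in $\tau_i$. This must hold for every grader $i$, all distinct true scores, all reports of the other graders, every noise law, every $\alpha>0$, and all weights with $\sum_jw_{ij}\le1$.

**Accuracy.** We evaluate accuracy in the *Gaussian benchmark*. The true scores are independent standard normals, $F=\Phi$, and each $\sigma_i$ lies in a fixed interval $[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\overline\sigma$. The interval expresses that the designer does not know what reliability the graders can attain. Define
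$$\operatorname{err}(M)=\sup\mathbb E(g_j-y_j)^2,\qquad \operatorname{reg}(M)=\sup\Pr(r_j<y_j),$$
with suprema over non-probes $j$ and over all such $(\sigma_i)$.

A mechanism can make its error small by assigning very low scores and leaving the work to the staff. We therefore fix a cap $\rho\in(0,1)$ on the regrading rate. By symmetry, PEQA has regrading rate $1/2$.

**Definition 3 (Optimal error).** $\operatorname{OPT}_{\mathcal B}(k,m,\ell)$ is the infimum of $\operatorname{err}(M)$ over all $\mathcal B$-EPBI and EPRM mechanisms with budget $(k,m,\ell)$ and $\operatorname{reg}(M)\le\rho$.

## 4 The PEAC Mechanism

An *anchor* of grader $i$ for a candidate score $x$ is a vector of real weights $(\lambda_a)_{a\in P_i}$ with
$$\sum_a\lambda_a=1,\qquad \sum_a\lambda_ay_a\ge x.$$
Paper $j$ *beats* the anchor if $\tilde y_j^{(i)}>\sum_a\lambda_a\tilde y_a^{(i)}$. An anchor is *simple* if it puts all its weight on one probe.

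> **Algorithm 1: PEAC**
>
> 1. Fix an integer $L$ with $2\le L\le\ell/m$, a finite set $\Gamma$ of candidate scores, and a fallback score $x_0\le\min\Gamma$.
> 2. Form $L$ *packets* of $m$ probes each, taking packet $p$ from the students congruent to $p+1$ modulo $L$. Student $i$ grades packet $i \bmod L$. Each non-probe $j$ goes to students $j+1,\dots,j+k$ modulo $n$.
> 3. For each non-probe $j$, candidate $x\in\Gamma$, and grader $i\in G(j)$, choose a finite, possibly empty, list of anchors for $x$. The choice uses only $y_P$.
> 4. Decide whether to *approve* $x$ using only $y_P$ and the set of these anchors that $j$ beats. Beating more anchors must never turn approval into rejection.
> 5. Let $r_j$ be the highest approved candidate, or $x_0$ if there is none. Then process the regrading requests.
> 6. Let $t_i$ be the number of pairs of probes in $P_i$ that $i$ orders correctly.

Nobody grades her own paper, and everybody grades $m$ probes and at most $k$ non-probes. An *instance* of PEAC specifies the choices in steps 1, 3, and 4.

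## 5 Properties of PEAC

The incentive properties hold for all instances.

**Theorem 1.** *Every instance of PEAC is $\mathcal A$-EPBI and EPRM, and no bound on $\sum_jw_{ij}$ is needed. If all anchors are simple, the instance is $\mathcal I$-EPBI.*

*Proof.* Anchor weights sum to one, so an affine bias does not change which anchors are beaten. An increasing bias changes neither $t_i$ nor the outcome against a simple anchor. This proves both EPBI claims.

Fix the true scores, the other graders' reports, and $i$'s noise. For a non-probe $j$, the final score $g_j$ is the maximum of $y_j$, $x_0$, and the approved candidates $x\ge y_j$. For such an $x$, paper $j$ beats an anchor of $i$ exactly when
$$z_{ij}-\sum_a\lambda_az_{ia}>\sqrt{\tau_i}\,\Big(\sum_a\lambda_ay_a-y_j\Big).$$
The bracket is at least $x-y_j\ge0$. Raising $\tau_i$ can therefore only remove wins, so it weakly lowers $g_j$. It changes neither $g_i$ nor any other grader's performance score.

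Probes with $y_a>y_{a'}$ are ordered correctly exactly when $z_{ia'}-z_{ia}<\sqrt{\tau_i}\,(y_a-y_{a'})$. Thus $t_i$ weakly increases with $\tau_i$. Its expectation increases strictly, because $m\ge2$ and $f$ is positive. ∎

The argument holds for every realization of the noise. Higher reliability therefore never worsens a grader's rank in the class, which is what matters when a course is graded on a curve.

An instance with simple anchors discards everything except the graders' rankings. Our next result shows that this costs nothing asymptotically at PEQA's workload.

The *normal-scores instance* has $m=k$, $L=2$, $\Gamma=[-k,k]\cap k^{-1}\mathbb Z$, and $x_0=-k-1$. Put
$$q=\lceil k^{1/4}\rceil,\qquad\theta=\tfrac12k^{-1/10},\qquad J(p)=\Phi^{-1}\big(\theta+(1-2\theta)p\big).$$
Grader $i$'s anchors for $x$ are her $q$ lowest probes with true score at least $x$. Let $R_i(x)$ be the number of them that $j$ beats. Candidate $x$ is approved if every grader of $j$ has $q$ such probes and
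$$S(x):=\sum_{i\in G(j)}J\big(R_i(x)/q\big)\ge0.$$
This rule uses neither the prior nor the noise law.

**Theorem 2.** *Let the true scores be i.i.d. with a continuous positive density and finite variance. Fix a noise law $F$, and let all $\sigma_i\in[\underline\sigma,\overline\sigma]$. For a non-probe $j$, put*
$$\Lambda=\frac1{\sqrt k}\sum_{i\in G(j)}\sqrt{\tau_i},\qquad\beta=\int\frac{f(z)^2}{\varphi(\Phi^{-1}(F(z)))}\,dz.$$
*For every $u>0$ and either choice of sign, the normal-scores instance and the rule (1) satisfy*
$$\limsup_{k\to\infty}\Pr\big(\pm\Lambda(r_j-y_j)>u\big)\le\Phi(-\beta u),\qquad\lim_{k\to\infty}\Pr\big(\pm\Lambda(r_j^*-y_j)>u\big)=\Phi(-u).$$
*Moreover, $\beta\in[1,\infty]$, and $\beta=1$ only if $F=\Phi$.*

Intuitively, the anchors for $x$ all have true scores close to $x$. The paper's rank among them measures its distance from $x$ in units of the grader's own noise. Under Gaussian noise, $J(R_i(x)/q)$ is close to $\sqrt{\tau_i}\,(y_j+\sigma_iz_{ij}-x)$. Setting the sum to zero recovers the weights $\sqrt{\tau_i}$ of (1), without estimating any bias or reliability. This proof and all remaining proofs are in Appendix A.

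## 6 Optimal Accuracy Under Non-additive Bias

Theorem 2 spends half of all grading effort on probes. We now determine how many probes are needed. In this section, implied constants depend only on $\rho$, $\underline\sigma$, and $\overline\sigma$.

**Theorem 3 (Dichotomy).**

*(a) For affine biases, $\operatorname{OPT}_{\mathcal A}(k,m,\ell)=\Theta(1/k)$.*

*(b) If $\mathcal A\subseteq\mathcal B\subseteq\mathcal I$ and $\mathcal B$ contains a curved bias, then*
$$\operatorname{OPT}_{\mathcal B}(k,m,\ell)=\Theta\left(\frac1k+\frac1{(km)^{2/3}}+\frac1{\ell^2}\right).$$

*Both rates are attained by instances of PEAC. The instance in (b) is $\mathcal I$-EPBI.*

In case (b), error $O(1/k)$ requires $m=\Omega(\sqrt k)$, and it is attained with $m=\lceil\sqrt k\,\rceil$ and $\ell=2m$.

Two facts drive the lower bound. The first is that one curved bias destroys all cardinal information.

**Lemma 1.** *Let $\mathcal B$ contain $\mathcal A$ and a curved bias. In a $\mathcal B$-EPBI mechanism, the score $r_j$ on tie-free reports depends only on $y_P$ and on each grader's ranking of her papers.*

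Call such a mechanism *ordinal*. The second fact is that an ordinal EPRM mechanism cannot let the effects of different ranking mistakes cancel. For a fixed noise law, EPRM constrains only their total. By varying the noise law, we show that each misordered pair must separately have a nonnegative average effect on the rival's final score. The next lemma records the consequence. Call the vector $y$ of true scores *generic* if its pairwise distances are nonzero and distinct. This holds almost surely in the Gaussian benchmark.

**Lemma 2.** *Let $M$ be ordinal and EPRM, let $j$ be a non-probe, and put $e=g_j-y_j$. Suppose that $F=\Phi$ and all $\sigma_i$ equal $\sigma$. For every generic $y$ and every $1$-Lipschitz $\psi:\mathbb R\to\mathbb R$,*
$$\frac1\sigma\sum_{i\in G(j)}\ \sum_{a\in P_i\cup\{j\}}\psi(y_a)\,\mathbb E[e\,z_{ia}\mid y]\ \le\ \sigma\,\frac{\partial}{\partial\sigma}\mathbb E[e\mid y].\tag{2}$$

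Here is the intuition for the rate. A comparison with a probe reveals a score gap only in units of $\sigma$. A score that relies on distant probes therefore drifts with $\sigma$, and Lemma 2 forbids correcting the drift. A mechanism with typical error $\epsilon$ must rely on probes within about $\epsilon$ of the paper. Such probes usually exist only if $\epsilon\gtrsim1/\ell$. They provide about $km\epsilon$ comparisons, so $\epsilon\gtrsim(km\epsilon)^{-1/2}$, which gives the cube root.

Without EPRM, a designer can combine comparisons with weights of both signs so that the drift cancels.

**Theorem 4.** *If $m\ge\ln^2k$, there is an $\mathcal I$-EPBI mechanism, not required to be EPRM, with budget $(k,m,2m)$, regrading rate at most $\rho$, and error $O(1/k)$.*

At $m=\lceil\ln^2k\rceil$ and $\ell=2m$, Theorem 3 gives optimal error $\Theta(1/\ln^4k)$ under EPRM.

## 7 Conclusion

Bias insensitivity and reliability monotonicity extend from shifts to all increasing biases. In the Gaussian benchmark, two probes per grader handle affine bias at the optimal rate. One further curved bias raises the requirement to order $\sqrt k$, which PEQA's workload already provides.

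Our accuracy results give orders of magnitude and limits, and do not settle which mechanism is best with three or four graders per paper. The lower bound in Theorem 3b also leaves open what is possible when the noise law is known, or when the instructor commits to a large performance score weight.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 2

By (1), $\Lambda(r_j^*-y_j)=k^{-1/2}\sum_iz_{ij}+o_P(1)$. The central limit theorem gives the claim about $r_j^*$.

For $r_j$, it suffices by Fatou's lemma to prove the bounds for each fixed value of $y_j$. Write $z_i=z_{ij}$. The function $J$ is increasing and satisfies $J(1-p)=-J(p)$. It is $D$-Lipschitz with $D=1/\varphi(\Phi^{-1}(\theta))=O(k^{1/10})$, so $q/D^2=\Omega(k^{1/20})$.

Let $\bar J(p)=\mathbb EJ(\mathrm{Bin}(q,p)/q)$. This function is increasing, has the same symmetry as $J$, and is within $D/\sqrt q$ of $J$ everywhere. Define the decreasing function
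$$Q(d)=\sum_{i\in G(j)}\bar J\big(F(z_i-d/\sigma_i)\big).$$

**Step 1: The noise on the probes is negligible.** Condition on the true scores and on $(z_i)$. For a candidate $x$ at which every grader has $q$ anchors, let $\bar S(x)$ be the conditional mean of $S(x)$. The sum $S(x)$ depends on $kq$ independent probe noises, and each can change it by at most $D/q$. McDiarmid's inequality gives
$$\Pr\big(|S(x)-\bar S(x)|>\eta\sqrt k\big)\le2\exp(-2\eta^2q/D^2).$$
There are $O(k^2)$ candidates, so $\max_x|S(x)-\bar S(x)|=o_P(\sqrt k)$.

Under this conditioning, $j$ beats the anchors independently, and it beats $i$'s anchor $a$ with probability $F(z_i-(y_a-y_j)/\sigma_i)$. Hence, if all anchors for $x$ have true scores in $[x,x']$,
$$Q(x'-y_j)\le\bar S(x)\le Q(x-y_j).\tag{3}$$

**Step 2: The fluctuation of $Q$.** Fix $v\ne0$ and put $d_i=v/(\Lambda\sigma_i)$. Then $d_i=O(k^{-1/2})$ and $\sum_id_i=v\sqrt k$. The $L^2$ distance between $\bar J(F(z_i-d_i))$ and $\Phi^{-1}(F(z_i))$ is at most
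$$D/\sqrt q+D\|f\|_\infty|d_i|+\|J-\Phi^{-1}\|_{L^2(0,1)}.$$
This tends to zero uniformly in $i$. For the last term, use dominated convergence and $|J|\le|\Phi^{-1}|$. By independence and Chebyshev's inequality,
$$Q(v/\Lambda)=\mathbb EQ(v/\Lambda)+\sqrt k\,\big(Z+o_P(1)\big),\tag{4}$$
where $Z=k^{-1/2}\sum_i\Phi^{-1}(F(z_i))$ is standard normal.

**Step 3: The mean of $Q$.** Symmetry gives $\mathbb E\bar J(F(z_i))=0$. So, for $d\neq0$,
$$-\frac{\mathbb E\bar J(F(z_i-d))}{d}=\int_0^1\!\!\int\bar J'(F(z-sd))\,f(z-sd)\,f(z)\,dz\,ds.$$
We have $\bar J'(p)=\mathbb E\big[q\big(J(\tfrac{X+1}q)-J(\tfrac Xq)\big)\big]$ with $X\sim\mathrm{Bin}(q-1,p)$. Along any sequence $p_k\to p\in(0,1)$, the quantity in square brackets is nonnegative and converges in probability to $1/\varphi(\Phi^{-1}(p))$.

Two applications of Fatou's lemma show that the double integral has lower limit at least $\beta$ along any sequence $d\to0$. Apply this with the $d_i$ that minimizes the integral for each $k$. Since the numbers $d_i/(v\sqrt k)$ are positive and sum to one,
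$$\liminf_{k\to\infty}\frac{-\mathbb EQ(v/\Lambda)}{v\sqrt k}\ge\beta.\tag{5}$$

**Step 4: The two tails.** Fix $0<\beta'<\beta$. For large $k$, the event $r_j>y_j+u/\Lambda$ requires an approved candidate $x>y_j+u/\Lambda$. By Step 1, (4), and (5), this implies
$$0\le Q(u/\Lambda)+o_P(\sqrt k)\le\sqrt k\,\big(Z-\beta'u+o_P(1)\big).$$
Its probability therefore has upper limit at most $\Phi(-\beta'u)$.

For the other tail, fix $0<u'<u$. Let $x$ be the smallest candidate that is at least $y_j-u/\Lambda$, and put $x'=y_j-u'/\Lambda$. The interval $[x,x']$ has length $\Omega(k^{-1/2})$. The number of probes that each of the two packets has in it is binomial with mean $\Omega(\sqrt k)$. With probability tending to one, both numbers exceed $q$. Then (3), (4), and (5) give
$$S(x)\ge\sqrt k\,\big(Z+\beta'u'+o_P(1)\big).$$
The event $r_j<y_j-u/\Lambda$ requires that $x$ be rejected, so its probability has upper limit at most $\Phi(-\beta'u')$. Now let $\beta'\uparrow\beta$ and $u'\uparrow u$.

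**Step 5: $\beta\ge1$.** Let $\psi=F^{-1}\circ\Phi$, so that $\psi'=\varphi/(f\circ\psi)$ and $\beta=\mathbb E[1/\psi'(Z)]$. Gaussian integration by parts and Cauchy–Schwarz give $\mathbb E\psi'(Z)=\mathbb E[Z\psi(Z)]\le1$. Jensen's inequality yields $\beta\ge1$. Equality forces $\psi(Z)=Z$, that is, $F=\Phi$. ∎

### A.2 Proof of Lemma 1

Fix $y_P$ and the reports of all graders but one. Let $R(s)$ be the value of $r_j$ when that grader reports $s\in\mathbb R^d$. We show that $R$ is constant near every $s$ with distinct coordinates. The reports that induce a given strict ranking form a convex set, so $R$ is then constant on that set. Applying this to one grader at a time proves the lemma.

**Step 1: A non-polynomial direction of invariance.** Let $b\in\mathcal B$ be curved. Suppose that $1/b'$ and $b/b'$ are both polynomials. Then $b$ is rational. The polynomial $1/b'$ is positive and nonconstant, so its degree is at least two and $b'$ is integrable. Thus $b$ has different finite limits at $\pm\infty$, which is impossible for a rational function.

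Consider the two families of maps
$$x\mapsto b^{-1}(b(x)+\eta),\qquad x\mapsto b^{-1}\big((1+\eta)b(x)\big),\qquad|\eta|<1.$$
Both are defined and continuously differentiable in $(\eta,x)$ on a neighborhood of $\{0\}\times\mathbb R$. At $\eta=0$ they equal the identity, with $\eta$-derivatives $1/b'$ and $b/b'$. Choose a family $\Theta_\eta$ whose derivative $v$ is not a polynomial.

Applied coordinatewise, $\Theta_\eta$ preserves $R$ wherever it is defined, because $b(\Theta_\eta(s))$ is an increasing affine image of $b(s)$. For $a>0$ and $c\in\mathbb R$, the same is true of
$$\Theta^{a,c}_\eta(x)=\big(\Theta_\eta(ax+c)-c\big)/a,$$
whose $\eta$-derivative at zero is $v(ax+c)/a$.

**Step 2: These directions span $\mathbb R^d$.** Suppose that $\sum_p\lambda_pv(as_p+c)=0$ for all $a>0$ and $c$, with $\lambda\ne0$. The $s_p$ are distinct, so $\sum_p\lambda_ps_p^h\ne0$ for some $0\le h<d$.

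The same identity holds for the convolution $\tilde v$ of $v$ with any smooth compactly supported kernel. Differentiating $h$ times in $a$ and letting $a\downarrow0$ gives $\tilde v^{(h)}\equiv0$. Every such $\tilde v$ is thus a polynomial of degree less than $d$. So is $v$, being a locally uniform limit of them. This is a contradiction.

**Step 3: $R$ is locally constant.** Choose $d$ pairs $(a_p,c_p)$ whose directions at $s$ are linearly independent. The map
$$(\eta_1,\dots,\eta_d)\mapsto\Theta^{a_1,c_1}_{\eta_1}\circ\dots\circ\Theta^{a_d,c_d}_{\eta_d}(s)$$
has an invertible derivative at zero. By the inverse function theorem its image contains a neighborhood of $s$, and $R$ is constant on this image. ∎

### A.3 Proof of Lemma 2

Fix $i\in G(j)$ and tie-free reports of the other graders. Let $B=G^{-1}(i)$, and let $\phi(s)$ be the value of $e=(r_j-y_j)_+$ when $i$ reports $s\in\mathbb R^B$. Ties have probability zero and are ignored. The function $\phi$ depends only on the ranking of $s$, so it is bounded.

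**Step 1: EPRM constrains a sum over pairs.** Let $f$ be any finite mixture of normal densities, and let $(\xi_a)_{a\in B}$ be i.i.d. with density $f$. Keeping the function $\phi$ fixed, put $H(s)=\mathbb E\phi(s+\xi)$. This is a smooth function.

For distinct $a,a'\in B$, let $D^f_{aa'}(v)$ be the expected jump of $\phi$ when $s_{a'}=v$ and $s_a$ moves from just below $v$ to just above it. The expectation is over the remaining coordinates $s_p=y_p+\xi_p$. The function $D^f_{aa'}$ is bounded and continuous, and $D^f_{a'a}=-D^f_{aa'}$. Define
$$C^f_{aa'}=\int D^f_{aa'}(v)\,f(v-y_a)\,f(v-y_{a'})\,dv.$$
As a function of $s_a$, $\phi$ is a step function that jumps only at the other coordinates. Hence $\partial_aH(y_B)=\sum_{a'\ne a}C^f_{aa'}$. For any numbers $(\psi_a)$, antisymmetry then gives
$$\sum_{a\in B}\psi_a\,\partial_aH(y_B)=\sum_{\{a,a'\}}(\psi_a-\psi_{a'})\,C^f_{aa'}.\tag{6}$$

After centering and rescaling, $f$ is a noise law, and a common shift does not affect rankings. Apply EPRM with $w_{ij}=1$ and all other weights zero, and let $\alpha\downarrow0$. Since $g_i$ does not depend on $i$'s reports, $\mathbb E\phi(y_B+\lambda\xi)=H(y_B/\lambda)$ is nondecreasing in $\lambda>0$. By (6), its derivative at $\lambda=1$ is
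$$-\sum_{\{a,a'\}}(y_a-y_{a'})\,C^f_{aa'}\ \ge0.\tag{7}$$

**Step 2: Each pair satisfies the constraint separately.** Let $f_0$ be the $\mathcal N(0,\sigma^2)$ density. Fix a pair $\{a,a'\}$ and a level $v_0$. Let $\zeta$ be the centered normal density with standard deviation $\eta^3$, and take
$$f(x)=(1-2\eta)f_0(x)+\eta\,\zeta(x-v_0+y_a)+\eta\,\zeta(x-v_0+y_{a'}).$$
For each pair $\{p,p'\}$, expand the product $f(v-y_p)f(v-y_{p'})$ and let $\eta\downarrow0$. Terms that contain $f_0$ have bounded integrals. A product of two copies of $\zeta$ with different centers has an integral that tends to zero.

Two centers coincide only if $|y_p-y_{p'}|$ equals $0$ or $|y_a-y_{a'}|$. By genericity, this happens for exactly one term in the whole sum. That term belongs to the pair $\{a,a'\}$ and equals $\eta^2\zeta(v-v_0)^2$. Its integral is $1/(2\sqrt\pi\,\eta)$, and it concentrates at $v_0$.

Also, $D^f_{aa'}\to D^{f_0}_{aa'}$ uniformly, since $f\to f_0$ in total variation. Multiplying (7) by $2\sqrt\pi\,\eta$ and taking the limit gives
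$$(y_a-y_{a'})\,D^{f_0}_{aa'}(v_0)\le0.\tag{8}$$
The level $v_0$ was arbitrary, so $(y_a-y_{a'})C^{f_0}_{aa'}\le0$ for every pair.

**Step 3: The other non-probes drop out.** Let $a\ne j$ be a non-probe in $B$. Neither $\phi$ nor $D^{f_0}_{aa'}$ depends on $y_a$. Inequality (8) holds for generic values of $y_a$ on both sides of $y_{a'}$. Thus $D^{f_0}_{aa'}\equiv0$ for all $a'$, and $\partial_aH(y_B)=0$ when $f=f_0$.

**Step 4: Conclusion.** Take $f=f_0$ and $\psi_a=\psi(y_a)$ in (6). Steps 2 and 3 give
$$\sum_{a\in P_i\cup\{j\}}\psi(y_a)\,\partial_aH(y_B)\le\sum_{\{a,a'\}}|y_a-y_{a'}|\,|C^{f_0}_{aa'}|=-\sum_{\{a,a'\}}(y_a-y_{a'})\,C^{f_0}_{aa'}.$$
Let $\mathbb E_i$ denote expectation over $i$'s noise. By the computation in (7), the right side is $\sigma\,\partial\mathbb E_i[e]/\partial\sigma_i$. Differentiating the normal density gives $\partial_aH(y_B)=\mathbb E_i[e\,z_{ia}]/\sigma$. Average over the finitely many rankings of the other graders and sum over $i\in G(j)$. The chain rule yields (2). ∎

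### A.4 Proof of Theorem 3: Lower Bounds

Let $M$ be a mechanism as in Definition 3, with $\epsilon^2=\operatorname{err}(M)<\infty$. Fix a non-probe $j$.

**Step 1: $\epsilon^2=\Omega(1/k)$.** Let all $\sigma_i=\overline\sigma$. Given all reports and all other true scores, $r_j$ is fixed and $y_j$ is normal with variance at least $v=(1+k/\overline\sigma^2)^{-1}$. Thus $\Pr(0\le r_j-y_j\le x)\le x/\sqrt v$.

Take $x=(1-\rho)\sqrt v/2$. Since $\Pr(r_j\ge y_j)\ge1-\rho$, we get $\Pr(r_j-y_j>x)\ge(1-\rho)/2$. Hence $\epsilon^2\ge(1-\rho)^3v/8$. This proves the lower bound in (a) and the first term in (b).

For the rest of (b), $M$ is ordinal by Lemma 1.

**Step 2: A noise level at which the score drifts little.** Let all $\sigma_i=\sigma$, put $e=g_j-y_j$, and define
$$h=\mathbb E[e\mid y],\qquad U=\sigma\frac{\partial h}{\partial\sigma},\qquad A=\frac1\sigma\,\mathbb E\Big[e\sum_{i\in G(j)}z_{ij}\,\Big|\,y\Big].$$
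For every $\sigma\in[\underline\sigma,\overline\sigma]$ we have $h\ge0$, $\mathbb Eh^2\le\epsilon^2$, and $\mathbb E|A|\le\epsilon\sqrt k/\sigma$. Lemma 2 with $\psi=0$ gives $U\ge0$ almost surely. By Tonelli's theorem,
$$\int_{\underline\sigma}^{\overline\sigma}\mathbb EU\,\frac{d\sigma}\sigma=\mathbb Eh\big|_{\overline\sigma}-\mathbb Eh\big|_{\underline\sigma}\le\epsilon.$$
So some $\sigma$ in the interval has $\mathbb EU\le\epsilon/\Delta$, where $\Delta=\ln(\overline\sigma/\underline\sigma)$. Fix this $\sigma$.

**Step 3: The score must respond to the true score.** Summing over the finitely many profiles $\pi$ of rankings,
$$h=\sum_\pi\Pr(\pi\mid y)\,\big(r_j(\pi)-y_j\big)_+ .$$
The values $r_j(\pi)$ do not depend on $y_j$. Thus $h$ is locally Lipschitz in $y_j$, grows at most linearly in it, and satisfies
$$\partial h/\partial y_j=A-\Pr(r_j>y_j\mid y)$$
almost everywhere. Also $\Pr(r_j=y_j)=0$, so $\Pr(r_j>y_j)\ge1-\rho$.

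Let $\chi(y)\in[0,1]$ be $\lambda$-Lipschitz in $y_j$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\Big[\chi\frac{\partial h}{\partial y_j}\Big]=\mathbb E\Big[\Big(y_j\chi-\frac{\partial\chi}{\partial y_j}\Big)h\Big]\ge-(1+\lambda)\epsilon.$$
Therefore
$$\mathbb E[\chi A]\ge1-\rho-\Pr(\chi<1)-(1+\lambda)\epsilon.\tag{9}$$

**Step 4: $\epsilon=\Omega((km)^{-1/3})$.** For $\delta>0$, apply Lemma 2 with $\psi(x)=(\delta-|x-y_j|)_+$. It gives
$$\delta A\le U-\frac1\sigma\mathbb E[eW\mid y],\qquad W=\sum_{i\in G(j)}\sum_{a\in P_i}\psi(y_a)z_{ia}.$$
The sum $W$ has at most $km$ terms, which are independent and centered given $y$. Moreover, $\Pr(|y_j-y_a|<\delta\mid y_P)\le\delta$ for every probe $a$. Hence $\mathbb EW^2\le km\delta^3$.

Using Cauchy–Schwarz and (9) with $\chi=1$,
$$1-\rho-\epsilon\le\mathbb EA\le\frac{\epsilon}{\delta\Delta}+\frac{\epsilon\sqrt{km\delta}}{\underline\sigma}.$$
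Taking $\delta=(km)^{-1/3}$ proves the claim.

**Step 5: $\epsilon=\Omega(1/\ell)$.** Put $\delta=(1-\rho)/(2\ell)$. Let $d$ be the smaller of $\delta$ and the distance from $y_j$ to the nearest probe score. The function $\psi(x)=(d-|x-y_j|)_+$ vanishes at every probe score, so Lemma 2 gives $dA\le U$.

The function $\chi=d/\delta$ is $(1/\delta)$-Lipschitz in $y_j$, and $\Pr(\chi<1)\le\ell\delta=(1-\rho)/2$. By (9),
$$\frac{1-\rho}2\le\epsilon\Big(1+\frac1\delta+\frac1{\delta\Delta}\Big).$$
This proves the claim. Steps 1, 4, and 5 together give the lower bound in (b). ∎

### A.5 Proof of Theorem 3: Upper Bounds

We first analyze a common voting scheme. Fix $T\ge2$ with $\Pr(|y_j|>T-1)\le\rho/4$. For an integer $\nu\ge1$, let
$$\Gamma=[-T,T]\cap\nu^{-1/2}\mathbb Z,\qquad x_0=-T-\nu.$$
For each candidate $x$, the probe scores determine whether a *ballot* is held and, if so, which $\nu$ graders of $j$ vote. The vote $V_i(x)\in[-2,2]$ depends only on $y_P$ and $i$'s reports. Candidate $x$ is approved if a ballot is held and $\sum_iV_i(x)\ge-\kappa\sqrt\nu$. The score is the highest approved candidate, or $x_0$ if there is none.

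**Lemma 3.** *In the Gaussian benchmark, suppose that the following hold for constants $c,C>0$.*

1. *In every ballot with $x\ge y_j$, each voter has $\mathbb E[V_i(x)\mid y]\le-c\min\{x-y_j,1\}+C/\sqrt\nu$.*
2. *In every ballot with $0\le x-y_j\le1/\sqrt\nu$, each voter has $\mathbb E[V_i(x)\mid y]\ge-C/\sqrt\nu$.*
3. *Each candidate has a ballot with probability at least $1-\rho/4$.*

*Then, for $\kappa=C+\sqrt{8\ln(2/\rho)}$, the regrading rate is at most $\rho$ and the error is $O(1/\nu)$.*

*Proof.* Given $y$, the votes in a ballot are independent. By Hoeffding's inequality, their sum deviates from its mean by $s\sqrt\nu$ or more in a given direction with probability at most $e^{-s^2/8}$.

If $|y_j|\le T-1$, there is a candidate in $[y_j,y_j+1/\sqrt\nu]$. Since $y_j$ is independent of $y_P$, the smallest such candidate has no ballot with probability at most $\rho/4$. If it has one, it is rejected with probability at most $\rho/2$, by condition 2. Hence $\Pr(r_j<y_j)\le\rho/4+\rho/4+\rho/2=\rho$.

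By condition 1, $\mathbb E[(g_j-y_j)^2\mid y]$ is at most
$$(x_0-y_j)_+^2+\sum_{x\in\Gamma,\ x>y_j}(x-y_j)^2\exp\Big(-\tfrac18\big(c\sqrt\nu\min\{x-y_j,1\}-C-\kappa\big)_+^2\Big).$$
The first term has expectation $O(1/\nu)$. The numbers $s=\sqrt\nu\,(x-y_j)$ are spaced one apart, so candidates with $x-y_j\le1$ contribute at most $\nu^{-1}\sum_ss^2e^{-(cs-C-\kappa)_+^2/8}=O(1/\nu)$. The remaining candidates contribute at most
$$(2T\sqrt\nu+1)(T+|y_j|)^2e^{-(c\sqrt\nu-C-\kappa)_+^2/8},$$
which also has expectation $O(1/\nu)$. ∎

In both constructions below, each voter has one anchor. She votes $+1$ if the paper beats it and $-1$ otherwise. These are instances of PEAC, so Theorem 1 gives EPBI and EPRM. We use the elementary bounds
$$-C_0d\le2\Phi(-d/s)-1\le-c_0\min\{d,1\}\qquad(d\ge0),\tag{10}$$
where $c_0,C_0>0$ can be chosen uniformly for $s$ in a compact subset of $(0,\infty)$.

**Part (a).** Take $L=2$ and $\nu=k$, and designate two probes $a,a'$ in each packet. Choose a constant $T'$ such that, with probability at least $1-\rho/4$, both pairs satisfy $|y_a|,|y_{a'}|\le T'$ and $|y_a-y_{a'}|\ge1/T'$. Hold all ballots on this event and none otherwise.

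The anchor for $x$ has weights $(\lambda,1-\lambda)$ with $\lambda y_a+(1-\lambda)y_{a'}=x$, so $|\lambda|\le(T+T')T'$. The mean vote is $2\Phi((y_j-x)/s_i)-1$, where $s_i^2=\sigma_i^2(1+\lambda^2+(1-\lambda)^2)$. By (10), Lemma 3 applies and gives error $O(1/k)$.

**Part (b).** Put
$$\epsilon=\max\{k^{-1/2},(km)^{-1/3},\ell^{-1}\},\qquad p_0=\varphi(T+1),\qquad\omega=\frac{64\,\epsilon}{p_0\rho}.$$
If $\omega>1$, then $\epsilon$ is bounded below by a constant. The instance that always assigns the score $T$ has regrading rate at most $\rho$ and error at most $T^2+1=O(\epsilon^2)$.

Assume now that $\omega\le1$, and take
$$\nu=\lfloor\epsilon^{-2}/16\rfloor=\Theta(\epsilon^{-2}),\qquad L=\min\{\lfloor\ell/m\rfloor,\lfloor k/2\rfloor\}\ge2.$$
Hold a ballot on $x$ if at least $\nu$ graders of $j$ have a probe with true score in $[x,x+\omega]$. The first $\nu$ of them vote, each using her lowest such probe $a$ as a simple anchor. The mean vote is $2\Phi\big((y_j-y_a)/(\sqrt2\sigma_i)\big)-1$. Since $\omega=O(\nu^{-1/2})$, conditions 1 and 2 follow from (10).

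It remains to check condition 3. The packets meet $[x,x+\omega]$ independently, each with the same probability $p\ge1-e^{-mp_0\omega}$. Let $X$ be the number of packets that do. We have $Lm\ge\min\{\ell/2,km/4\}\ge1/(4\epsilon)$. Chebyshev's inequality gives
$$\Pr(X<Lp/2)\le\frac{4(1-p)}{Lp}\le\frac4{Lmp_0\omega}\le\frac\rho4.$$

The set $G(j)$ contains a run of at least $k/2$ consecutive integers. Each packet is therefore held by at least $\lfloor k/(2L)\rfloor\ge k/(4L)$ graders of $j$. When $X\ge Lp/2$, the number of eligible voters is at least
$$\frac{kp}8\ge\frac k{16}\min\{1,mp_0\omega\}\ge\frac1{16}\min\{k,km\epsilon\}\ge\frac{\epsilon^{-2}}{16}\ge\nu.$$
So condition 3 holds, and Lemma 3 gives error $O(\epsilon^2)$. ∎

### A.6 Proof of Theorem 4

For bounded $k$, the constant score $T$ suffices. For large $k$, use the voting scheme of Section A.5 with two packets, $\nu=k$, and $\mathbf t=0$.

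**Step 1: The probes are dense.** Let $d=\lceil2\ln k/\ln\ln k\rceil$, and cut $[-T,T]$ into $4d^2$ cells of length $T/(2d^2)$. Hold all ballots if both packets have a probe score in every cell, and none otherwise. This fails with probability at most
$$8d^2\exp\big(-m\varphi(T)T/(2d^2)\big).$$
The bound tends to zero, because $m/d^2=\Omega((\ln\ln k)^2)$ and $\ln d=O(\ln\ln k)$. Thus condition 3 of Lemma 3 holds for large $k$.

**Step 2: Bounded interpolation weights exist.** Let $\|\cdot\|$ be the maximum norm on $[-T,T]$. Markov's inequality for polynomials states that $\|Q'\|\le d^2\|Q\|/T$ when $\deg Q\le d$. When ballots are held, it follows that $\|Q\|\le2\max_a|Q(y_a)|$, where $a$ ranges over the probes of one packet with scores in $[-T,T]$.

By the Hahn–Banach theorem, each candidate $x$ has weights $\lambda_a$ on these probes such that
$$\sum_a|\lambda_a|\le2,\qquad\sum_a\lambda_aQ(y_a)=Q(x)\quad\text{whenever }\deg Q\le d.$$
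Choose the weights of least Euclidean norm, and let
$$V_i(x)=\sum_a\lambda_a\operatorname{sign}\big(\tilde y_j^{(i)}-\tilde y_a^{(i)}\big)\in[-2,2].$$
Votes depend only on rankings, so the mechanism is $\mathcal I$-EPBI.

**Step 3: A vote imitates a comparison with a probe at $x$.** The mean vote is $\sum_a\lambda_aW(y_a)$, where $W(s)=2\Phi\big((y_j-s)/(\sqrt2\sigma_i)\big)-1$. Fourier inversion gives $\sup|\varphi^{(d)}|\le\mathbb E|Z|^d\le\sqrt{2^dd!}$ for a standard normal $Z$.

By Taylor's theorem, $W$ is within $C_1^{d+1}/\sqrt{d!}=k^{-1+o(1)}$ of a polynomial of degree at most $d$ on $[-T,T]$. Here $C_1$ depends only on $T$ and $\underline\sigma$. The mean vote therefore equals $W(x)+O(k^{-1/2})$, uniformly in $y_j$ and $\sigma_i$. Conditions 1 and 2 follow from (10), and Lemma 3 completes the proof. ∎
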